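# Robust and Parallel Bayesian Model Selection at a Bounded Cost per Outlier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking a median of subset posteriors protects Bayesian model selection against outliers, but its guarantees are those of a single subset. We show that the guarantees of the full-data posterior can be kept instead, for general models, priors and losses and with unchanged constants. Our method is an outlier mixture model in which the fitted mixture of one step becomes the outlier density of the next. It returns an ordinary posterior on most of the $R$ subsets. If $I$ is the complexity of the problem, each contaminated subset moves this posterior by $O(1+I/R)$ in Kullback–Leibler divergence. Consequently, when $o(\min\{R,I\})$ subsets are contaminated, every conclusion that the clean posterior reaches with error $e^{-cI}$ survives. More generally, we determine up to constants how strong a conclusion must be to survive $b$ outliers, and prove that no procedure does better in general.

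## 1. INTRODUCTION

A posterior distribution over models does more than name a winner. It yields inclusion probabilities, averaged predictions and control of false discoveries, even when no model can be singled out. Our running example is variable selection in the normal linear model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\mathrm{Id}),\tag{1}$$
with $N$ observations and $D$ predictors. One outlier can ruin all of these conclusions.

Zhang, Lam and Lin [1], building on the median posterior [2], divide the data into $R$ subsets and take the geometric median of the subset posterior model probabilities. They prove that it concentrates on the true model provided that each clean subset posterior does. Tolerating $b$ outliers requires $R>2b$, so this guarantee uses more than $2b$ times the data that the ordinary posterior needs. It does not cover posteriors that are spread over many models. We ask when contaminated subsets can deliver whatever the clean posterior would have delivered.

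We answer in terms of a complexity $I$, which plays the role of $N\varepsilon_N^2$ in [1]. Suppose that the clean posterior gives mass at most $e^{-\Lambda}$ to some set of bad answers, with probability $1-e^{-\Gamma}$, at sample sizes close to $N$. Our aggregated posterior gives that set vanishing mass whenever
$$\min\{R,\Gamma,\Lambda\}\gg b\qquad\text{and}\qquad \min\{R,\Gamma\}\,\Lambda\gg bI.\tag{2}$$
The set is arbitrary and unknown to the procedure, so no radius or threshold is inflated. We also show that the product condition in (2) is necessary in the worst case, for any procedure. With $\Gamma=\Lambda$ and enough subsets, the critical exponent is $\sqrt{bI}$.

Earlier robust posteriors either control particular losses or treat particular models. The constructions in [3, 4, 5] apply to general models and give rates, up to constant factors, for Hellinger and related losses. They also handle misspecification, which we do not study. Regular parametric models are treated in [6] and log-concave posteriors in [7]. Closest to our aim, Chen, Ding, Majid and McKelvie [8] retain the Bayes mean squared error up to a factor $1+o(1)$ for Gaussian means and Gaussian-design regression with Gaussian priors. In those models their methods run in polynomial time and can tolerate more outliers than (2) allows. Robustness and high confidence are related for general estimators in [9]. We know of no earlier procedure that transfers posterior guarantees for general models, priors and losses at once.

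Outlier mixtures go back to Box and Tiao [10], with a Gibbs sampler in [11]. Their robustness has mainly been studied as the outliers tend to infinity [12]. Measuring case influence by Kullback–Leibler divergence follows [13]. Our first theorem can be seen as an analogue, for arbitrary likelihoods, of the outlier removal lemma for leverages [14]. What we add is the recursion for the outlier density and its analysis.

## 2. BAYESIAN MODEL SELECTION WITH CONTAMINATED SUBSETS

Let $M_1,\ldots,M_K$ be models with positive prior probabilities $Pr(M_k)$. They may be nested. Let $\theta$ consist of the model index and its parameters, with prior $\Pi$. The data are divided into $R$ subsets of size $s=N/R$, where $s=1$ is allowed.

An adversary inspects all the data and replaces the subsets in a set $B\subseteq[R]=\{1,\ldots,R\}$. We write $b=|B|$ and $G=[R]\setminus B$. Neither $B$ nor $b$ is known. This covers $b$ arbitrary outlying observations.

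Let $p_j(\theta)$ be the likelihood reported by subset $j$. For $S\subseteq[R]$, put
$$\Pi_S(d\theta)\propto\Pi(d\theta)\prod_{j\in S}p_j(\theta).$$
Let $\Pi_S^0$ be the same posterior computed before contamination. Then $\Pi_S=\Pi_S^0$ for $S\subseteq G$. Since the adversary can erase information, our benchmark is $\Pi_S^0$ with $S$ large.

We write $Q[g]=\int g\,dQ$. The symbols $P_0,E_0$ refer to the clean data, and $\mathbb E$ to the randomness of the algorithm. All suprema are assumed measurable. We use the Donsker–Varadhan inequality
$$Q[g]\le \mathrm{KL}(Q\|P)+\log P[e^g],\qquad g\ge0.\tag{3}$$

We say that a set $A$ is *excluded with confidence $\Gamma$ and margin $\Lambda$ at level $\eta$* if
$$P_0\big(\Pi_S^0(A)>e^{-\Lambda}\big)\le e^{-\Gamma}\quad\text{for every }S\text{ with }|S|\ge(1-\eta)R.\tag{4}$$
The set $A$ may depend on the truth. For example, it may consist of the models with too many false discoveries. By Markov's inequality, the bound $E_0\Pi^0_S(A)\le e^{-2\Gamma}$ gives (4) with $\Lambda=\Gamma$.

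## 3. DIVIDE-AND-CONQUER WITH A RECURSIVE OUTLIER MODEL

An outlier mixture replaces $p_j(\theta)$ by $(1-\rho)p_j(\theta)+\rho q_j$, where $q_j$ is the likelihood of subset $j$ as an outlier. If $q_j$ is too small, a contaminated subset can dictate the answer. If it is too large, a clean subset is ignored. We let the fit itself determine $q_j$.

A reported likelihood that is unbounded or identically zero is first replaced by the constant 1.

> **Algorithm 1.** The inputs are $\lambda>0$, an integer $T\ge1$ and $0<m\le R$. Let $\rho=e^{-\lambda}$.
>
> 1. Set $q_{j,1}=\sup_\theta p_j(\theta)$ for each $j$.
> 2. For $t=1,\ldots,T$:
>    - draw $\theta_t$ from $Q_t(d\theta)\propto\Pi(d\theta)\prod_j\{(1-\rho)p_j(\theta)+\rho q_{j,t}\}$;
>    - set $q_{j,t+1}=(1-\rho)p_j(\theta_t)+\rho q_{j,t}$;
>    - form $S_t$ by including each $j$ independently with probability $(1-\rho)p_j(\theta_t)/q_{j,t+1}$.
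> 3. Choose $t$ uniformly and set $\hat S=S_t$.
> 4. If $|\hat S|\ge R-m$, accept and return $\Pi_{\hat S}$. Otherwise start again.

Throughout, $\hat S$ denotes the result of one pass through Steps 1–3. The aggregated posterior is
$$\Pi_*=\mathbb E\big[\Pi_{\hat S}\,\big|\,|\hat S|\ge R-m\big].$$
It is an average of ordinary posteriors, so model probabilities and model-averaged predictions are obtained in the usual way.

The algorithm is unchanged when $p_j$ is multiplied by a constant. It therefore needs only the densities of the subset posteriors with respect to the prior. In model (1), each machine sends its sufficient statistics once.

The recursion acts as a budget. While the draws fit subset $j$ badly, $q_j$ falls, and the subset gains up to $\lambda$ units of log-likelihood influence per step. Once a draw fits it, $q_j$ rises and that influence is spent.

## 4. BOUNDED INFLUENCE AND OPTIMAL ROBUSTNESS

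Our first result holds for every data set and needs no statistical assumption.

**Theorem 1 (Bounded Influence).** *For Algorithm 1 we have:*

1. *For every $B'\subseteq[R]$,*
$$\mathbb E\,\mathrm{KL}\big(\Pi_{\hat S}\,\big\|\,\Pi_{\hat S\setminus B'}\big)\le|B'|(\lambda+\log2).$$

2. *Take any numbers $c_j>0$, $j\in G$. Put $\ell_j=p_j/c_j$, $L_S=\prod_{j\in S}\ell_j$ and*
$$V=\log\Pi\Big[\max_{S\subseteq G}L_S^2\Big]-\log\min_{S\subseteq G}\Pi[L_S]+\frac1T\sum_{j\in G}\log^+\sup_\theta\ell_j(\theta).$$
*Then*
$$\mathbb E\big(R-|\hat S\cap G|\big)\le 2b+Re^{-\lambda}+\frac V\lambda.$$

Result 1 with $B'=B$ says that the output is close to a posterior computed from clean data alone. Result 2 says that few data are lost in achieving this. The quantity $V$ involves only the clean subsets.

**Proof of Theorem 1.** Define the bounded nonnegative functions
$$\tau_{j,t}(\theta)=\log\Big(1+\frac{(1-\rho)p_j(\theta)}{\rho q_{j,t}}\Big).$$
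The update gives $\tau_{j,t}(\theta_t)=\lambda+\log(q_{j,t+1}/q_{j,t})$. By induction $0<q_{j,t}\le q_{j,1}$. Hence, for every $j$ and on every run,
$$\sum_{t=1}^T\tau_{j,t}(\theta_t)\le\lambda T.\tag{5}$$
Also $Q_t=Z_t^{-1}e^{\sum_j\tau_{j,t}}\,\Pi$ for a normalizing constant $Z_t$. Given $\theta_t$, subset $j$ is left out of $S_t$ with probability $e^{-\tau_{j,t}(\theta_t)}$.

*Proof of 1.* Condition on the first $t-1$ steps. The joint law of $(\theta_t,S_t)$ is
$$Z_t^{-1}\,\Pi(d\theta)\prod_{j\in S}\big(e^{\tau_{j,t}(\theta)}-1\big).$$
Each factor is proportional to $p_j(\theta)$, so $\theta_t$ has law $\Pi_S$ given $S_t=S$. Let $w$ be the law of $S_t$. If $w(S)>0$, then $w(S\setminus B')>0$ and
$$\frac{d\Pi_S}{d\Pi_{S\setminus B'}}=\frac{w(S\setminus B')}{w(S)}\prod_{j\in S\cap B'}\big(e^{\tau_{j,t}}-1\big)\le\frac{w(S\setminus B')}{w(S)}\exp\sum_{j\in B'}\tau_{j,t}.$$
Take logarithms and integrate under the joint law. By Jensen's inequality, the ratio contributes at most $\log\sum_Sw(S\setminus B')\le|B'|\log2$. Thus
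$$\mathbb E\,\mathrm{KL}(\Pi_{S_t}\|\Pi_{S_t\setminus B'})\le|B'|\log2+\mathbb E\sum_{j\in B'}\tau_{j,t}(\theta_t).$$
Average over $t$ and use (5).

*Proof of 2.* Let $z=\min_{S\subseteq G}\Pi[L_S]$. We may assume $z>0$. For $j\in G$ put
$$a_j=\log^+\ell_j,\qquad y_{j,t}=\frac{q_{j,t}}{c_j},\qquad v_{j,t}=\log\Big(1+\frac{1-\rho}{\rho y_{j,t}}\Big).$$
Then $e^{\tau_{j,t}}=1+(e^{v_{j,t}}-1)\ell_j$, so $\tau_{j,t}\le v_{j,t}+a_j$. It follows that
$$(\lambda-\tau_{j,t})^+\le(\lambda-v_{j,t})^++(v_{j,t}-\tau_{j,t})+a_j.\tag{6}$$

We bound the first term by telescoping. We have $y_{j,t+1}=(1-\rho)\ell_j(\theta_t)+\rho y_{j,t}$ and $e^{v_{j,t}-\lambda}=\rho+(1-\rho)/y_{j,t}$. Therefore
$$\begin{aligned}\log^+y_{j,t+1}&\le a_j(\theta_t)+\log\big(1-\rho+\rho\max\{1,y_{j,t}\}\big)\\&=a_j(\theta_t)+\log^+y_{j,t}-(\lambda-v_{j,t})^+.\end{aligned}$$
The equality is checked separately for $y_{j,t}\le1$ and $y_{j,t}>1$. Summing over $t$ gives
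$$\sum_t(\lambda-v_{j,t})^+\le\log^+\sup_\theta\ell_j+\sum_ta_j(\theta_t).\tag{7}$$

For the second term we bound $Z_t$ from below. The factors with $j\in B$ are at least one, so
$$Z_t\ge\Pi\Big[\prod_{j\in G}\big\{1+(e^{v_{j,t}}-1)\ell_j\big\}\Big]=\sum_{S\subseteq G}\Pi[L_S]\prod_{j\in S}(e^{v_{j,t}}-1)\ge z\exp\sum_{j\in G}v_{j,t}.$$
Since $\mathrm{KL}(Q_t\|\Pi)=Q_t[\sum_{j\in[R]}\tau_{j,t}]-\log Z_t$, we obtain
$$Q_t\Big[\sum_{j\in G}(v_{j,t}-\tau_{j,t})\Big]\le Q_t\Big[\sum_{j\in B}\tau_{j,t}\Big]-\log z-\mathrm{KL}(Q_t\|\Pi).\tag{8}$$

Finally, $\exp\sum_{j\in G}a_j=\max_{S\subseteq G}L_S$, so (3) gives
$$2Q_t\Big[\sum_{j\in G}a_j\Big]\le\mathrm{KL}(Q_t\|\Pi)+\log\Pi\Big[\max_{S\subseteq G}L_S^2\Big].\tag{9}$$

Evaluate (6) at $\theta_t$, sum over $j\in G$ and $t$, and take expectations. Insert (7)–(9), and apply (5) to each $j\in B$. The divergences cancel, leaving
$$\frac1T\sum_t\sum_{j\in G}\mathbb E\big(\lambda-\tau_{j,t}(\theta_t)\big)^+\le b\lambda+V.$$
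By convexity, $e^{-\tau}\le e^{-\lambda}+(\lambda-\tau)^+/\lambda$ for $\tau\ge0$. Hence $\mathbb E|G\setminus\hat S|\le Re^{-\lambda}+b+V/\lambda$. Adding $b$ proves the claim. ∎

We now suppose that the clean subsets are independent under a fixed true distribution. From here on, $L_S(\theta)$ is the likelihood ratio of $\theta$ against the truth, computed on the subsets in $S$ before contamination.

**Theorem 2 (Comparison with the Clean Posterior).** *Let $I\ge0$ and $0<\delta<1$, and assume that*

1. *$\sum_kPr(M_k)^{1/4}\,E_0\sup_{\theta\in M_k}L_S(\theta)^{1/2}\le e^I$ for every $S\subseteq[R]$;*
2. *$P_0\big(\Pi[L_{[R]}]<e^{-I}\big)\le\delta$.*

*Put $J=I+R+\log(1/\delta)$. Run Algorithm 1 with $\lambda=28J/m$ and $T\ge R\{2+\max_k\log(1/Pr(M_k))\}$. With $P_0$-probability at least $1-3\delta$, the following holds for all contaminations with $b\le m/8$. Each pass is accepted with probability at least $1/2$, and*
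$$\mathbb E\Big[\mathrm{KL}\big(\Pi_{\hat S}\,\big\|\,\Pi^0_{\hat S\setminus B}\big)\,\Big|\,|\hat S|\ge R-m\Big]\le\frac{58\,bJ}{m}.\tag{10}$$
*Moreover, simultaneously for all measurable $g\ge0$,*
$$\Pi_*[g]\le\max_{|S|\ge R-2m}\log\Pi_S^0[e^g]+\frac{58\,bJ}{m}.\tag{11}$$

Assumption 1 limits overfitting, in the spirit of the summability conditions of [15]. Assumption 2 is the usual consequence of a prior mass condition. By Lemma 8.1 of [16], the condition of that paper gives it with $I=(C+2)N\varepsilon_N^2$ and $\delta=1/(N\varepsilon_N^2)$. For $K$ equally likely simple models that include the truth, both assumptions hold with $I=\log K$. Section 5 verifies them for model (1).

**Theorem 3 (Robustness to Outliers).** *Suppose the assumptions of Theorem 2 hold. Let $\Gamma\ge1$, $0<\eta\le1$ and $r=\min\{R,\lfloor\Gamma\rfloor\}$. Merge the subsets into $r$ groups of at most $2R/r$ subsets each, and run the procedure of Theorem 2 on the groups with $m=\eta r/4$.*

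*If $A$ satisfies (4), then with probability at least $1-3\delta-(2/e)^\Gamma$, for all contaminations with $b\le\eta r/32$,*
$$\Pi_*(A)\le\frac1\Lambda\Big\{1+\frac{232\,b}{\eta}\Big(1+\frac{I+\log(1/\delta)}{r}\Big)\Big\}.$$

This is the precise form of (2). In particular, let $I\to\infty$ and $\delta\to0$ with $\log(1/\delta)=O(I)$, and suppose $\Gamma,\Lambda\ge cI$. Then $\Pi_*(A)\to0$ in probability whenever $b=o(\min\{R,I\})$. The level $\eta$ may also tend to zero slowly, so asymptotically no sample size is lost.

**Proofs of Theorems 2 and 3.** Let
$$\Xi=\sum_S\sum_kPr(M_k)^{1/4}\sup_{\theta\in M_k}L_S(\theta)^{1/2},\qquad z_S=\Pi[L_S].$$
By Assumption 1 and Markov's inequality, $\Xi\le2^Re^I/\delta\le e^J$ with probability at least $1-\delta$.

By independence, the conditional mean of $z_{[R]}$ given the subsets in $S$ is at most $z_S$. With the convention $0/0=0$, this gives $\sum_Sz_{[R]}/z_S\le2^R/\delta$ with probability at least $1-\delta$. Together with Assumption 2, we obtain $\min_Sz_S\ge e^{-J}$.

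Work on the intersection of these three events, which does not depend on the contamination. On it the clean likelihoods are bounded and not identically zero. Apply Theorem 1 with $c_j$ equal to the true density of subset $j$ at its observed value. The first term of $V$ is at most $4\log\Xi\le4J$, and the second is at most $J$. The bound on $\Xi$ also gives
$$\log^+\sup_\theta\ell_j\le2J+\tfrac12\max_k\log(1/Pr(M_k)),$$
so the third term is at most $J$. Since $Re^{-\lambda}\le J/\lambda$,
$$\mathbb E(R-|\hat S|)\le2b+7J/\lambda\le m/2.$$
Markov's inequality gives the acceptance probability.

Divergences are nonnegative, so conditioning on acceptance at most doubles the bound in Result 1 of Theorem 1. As $m\le J$, we have $2b(\lambda+\log2)\le58bJ/m$, which is (10). On acceptance $|\hat S\setminus B|\ge R-2m$. Applying (3) to $\Pi_{\hat S}$ and $\Pi^0_{\hat S\setminus B}$ and averaging gives (11).

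For Theorem 3, merging preserves both assumptions and leaves at most $b$ groups contaminated. Removing at most $2m$ groups removes at most $\eta R$ subsets. By a union bound, except with probability $2^re^{-\Gamma}\le(2/e)^\Gamma$, every posterior on the right of (11) gives $A$ mass at most $e^{-\Lambda}$. For $g=\Lambda\mathbf 1_A$ the maximum in (11) is then at most $\log2$. Divide by $\Lambda$. ∎

The value of $I$ need not be known. One can try $\lambda=1,2,4,\ldots$ and stop when the acceptance probability reaches $1/2$. The proof shows that this happens before $\lambda$ exceeds $56J/m$. Result 1 of Theorem 1 holds for every $\lambda$, so the cost in (10) at most doubles.

Next we show that the product condition in (2) is not an artifact of our method.

**Theorem 4 (Optimality).** *There is a universal constant $c>0$ with the following property. Let $b,d,n,R,s$ be positive integers and put $r=\min\{R,d\}$. Suppose that $Rs\ge d$, $b\le cr$ and $n\ge(r/(cb))^2$. Then there are $K=n^d$ equally likely simple models $P_\theta$ for i.i.d. observations, and sets $A_\theta$ of models, such that, with $I=\log K$:*

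1. *Under each $P_\theta$, the set $A_\theta$ is excluded with confidence $cd$ and margin $cbI/r$ at level $1/2$.*
2. *For every randomized procedure that selects a model, there are a $\theta$ and an adversary altering at most $b$ subsets under which the selected model lies in $A_\theta$ with probability at least $c$.*

The proof is in the Appendix. Result 2 applies even to procedures that see all the reported data on one machine, and in particular to a draw from any robust posterior. When $I/b$ is large, we may take $R\ge d\asymp\sqrt{bI}$. A guarantee with confidence and margin of order $\sqrt{bI}$ can therefore be lost. Likewise, keeping $r/b$ and $n$ fixed shows that the condition $b=o(\min\{R,I\})$ cannot be relaxed.

The complexity $I$ in Theorem 2 includes the parameters inside each model. Our last result removes this dependence when only model probabilities matter and the truth is drawn from the prior. It uses a second rule, which compares posteriors across deletions, as is done in resilience arguments [17] and in differential privacy [18, 19].

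Let $\pi_S(k)$ be the posterior probability of $M_k$ given the reported subsets in $S$. If it is undefined, use any probability vector. Let $\pi^0_S$ be its clean counterpart. Fix an integer $1\le m\le R/3$ and $0<\delta<1$, and put
$$\mathcal F_i=\{S:|S|\ge R-i\},\qquad W=|\mathcal F_{3m}|\le2^R,\qquad\phi=(KW/\delta)^{1/m}.$$
Call $k$ *stable at $S$* if $\pi_S(k)\le\phi^{|B'|}\pi_{S\setminus B'}(k)$ whenever $|B'|\le m$. Define
$$Pr_*(M_k)\propto\sum_{S\in\mathcal F_{2m}}\pi_S(k)\,\mathbf 1\{k\text{ is stable at }S\}.\tag{12}$$

**Theorem 5 (Arbitrary Models).** *Let the true model $M$, its parameters and the clean data be drawn from the Bayesian joint distribution. The models are arbitrary and the subsets may be dependent. With probability at least $1-2\delta$, for all contaminations with $b\le m$, the rule (12) is well defined and:*

1. *For every set $A$ of models, $Pr_*(A)\le\dfrac{W^2}{\delta}\Big(\dfrac{KW}{\delta}\Big)^{b/m}\max_{S\in\mathcal F_{3m}}\pi_S^0(A)$.*
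2. *The true model satisfies $Pr_*(M)\ge W^{-1}\min_{S\in\mathcal F_{2m}}\pi_S^0(M)$.*

The proof is in the Appendix. For a fixed number of machines, the inflation factor is of order $K^{b/m}$, whatever the dimensions of the models. The construction in Theorem 4, where $\theta$ is drawn from the prior, shows that a factor of order $K^{cb/R}$ is unavoidable.

## 5. APPLICATIONS TO THE NORMAL LINEAR MODEL

We take $\sigma$ to be known. The adversary may alter both responses and covariates.

**Arbitrary designs.** Let $\sigma=1$, let the design be fixed, and let $\beta_0$ be the true coefficient vector. Let $P$ be the projection onto the $|M_k|$ columns of $X_S$ used by $M_k$, and put $u=(\mathrm{Id}-P)X_S\beta_0$. Then
$$\sup_{\theta\in M_k}\log L_S\le\tfrac12\|P\epsilon_S\|^2-\langle u,\epsilon_S\rangle-\tfrac12\|u\|^2.$$
The two random terms are independent, so $E_0\sup_{M_k}L_S^{1/2}\le2^{|M_k|/2}$. The sum in Assumption 1 is thus at most $(1+\sqrt2)^D\le e^D$ for every prior. It is at most $e^{\sqrt2}$ if $Pr(M_k)\le D^{-4|M_k|}$.

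Suppose that $\Pi(\|X(\beta-\beta_0)\|^2\le I_0)\ge e^{-I_0}$. Jensen's inequality on this set gives $\log\Pi[L_{[R]}]\ge-\frac32I_0+\langle\bar u,\epsilon\rangle$ for a fixed vector with $\|\bar u\|^2\le I_0$. By the Gaussian tail bound, Theorem 2 applies with
$$I=2I_0+D+\log(1/\delta).$$
For the sparse priors above, $D$ can be replaced by 2. No condition on leverages or correlations is needed.

**A sharp threshold for variable selection.** Let $X$ have i.i.d. standard normal entries. Give the uniform prior to the $K=\binom D{k_0}$ vectors in $\{0,1\}^D$ with $k_0$ ones, and let $\beta_0$ be one of them. Suppose $k_0/\sigma^2\to\infty$, and put
$$N^*=\frac{2\log K}{\log(k_0/\sigma^2)}.$$
For $k_0\le D^{1/2-c}$, this is the threshold for recovery from clean data [20].

*Fix $0<\gamma\le1$. If $N=(1+\gamma+o(1))N^*$, $R\to\infty$ and $b=o(R)$, then the procedure of Theorem 2 with $I=\log K$, $\delta=1/R$ and $m=\gamma R/10$ satisfies*
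$$\Pi_*(\|\beta-\beta_0\|^2>\gamma k_0)\to0\quad\text{in probability.}$$

To prove this, let $A$ be the set in the display. We have
$$\Pi^0_S(A)\le e^{\|\epsilon\|^2/2\sigma^2}\sum_{\beta\in A}e^{-\|Y_S-X_S\beta\|^2/2\sigma^2}.$$
If $|S|\ge R-2m$, then eventually $|S|s\ge(1+\gamma/2)N^*$. The sum then has mean at most $K(\gamma k_0/\sigma^2)^{-|S|s/2}\le K^{-\gamma/2+o(1)}$. Since $N=o(\log K)$, both the number of sets $S$ and, with probability tending to one, the factor $e^{\|\epsilon\|^2/2\sigma^2}$ are $K^{o(1)}$. With probability tending to one, all these posteriors therefore give $A$ mass at most $K^{-\gamma/3}$. As $J=(1+o(1))\log K$, the claim follows from (11) with $g=\frac\gamma3(\log K)\mathbf 1_A$.

Contamination of $o(R)$ subsets thus leaves the threshold unchanged. Requiring each subset to succeed alone would take about $RN^*$ observations.

**Risk with leading constant one.** Let $\sigma=1$ and take a single model with a log-concave prior. Let the design be fixed, with $X_S^TX_S\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$ whenever $|S|\ge R-2m$. For any 1-Lipschitz loss $h\ge0$, with probability at least $1-4\delta$ and for all $b\le m/8$,
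$$\Pi_*[h]\le\max_{|S|\ge R-2m}E_0\Pi_S^0[h]+\sqrt{\frac{2(R+\log(1/\delta))}{\kappa}}+\sqrt{\frac{116\,bJ}{m\kappa}}.\tag{13}$$

Indeed, $\Pi_S^0$ is $\kappa$-strongly log-concave, so $\log\Pi^0_S[e^{xh}]\le x\Pi^0_S[h]+x^2/(2\kappa)$ for $x>0$ [21]. Using $g=xh$ in (11) and optimizing over $x$ produces the last term. The gradient of $\Pi^0_S[h]$ in $Y_S$ is the posterior covariance of $h$ and $X_S\beta$. By the Brascamp–Lieb variance inequality [22], $\mathrm{Var}(h)\le1/\kappa$ and $\mathrm{Cov}(X_S\beta)\preceq\mathrm{Id}$, so this gradient has norm at most $\kappa^{-1/2}$. Gaussian concentration and a union bound over $S$ produce the middle term.

If $I=O(D)$, $R+\log(1/\delta)=o(D)$ and $b=o(m)$, both remainders in (13) are $o(\sqrt{D/\kappa})$.

## 6. CONCLUSION

Robust aggregation need not reduce a posterior to the accuracy of one subset. A recursive outlier model limits the influence of every subset while keeping nearly all the data. It passes on the conclusions of the clean posterior under condition (2), whose product term is of optimal order in the worst case.

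Our guarantees assume exact draws from $Q_t$. For $K$ simple models, each draw costs $O(KR)$ operations. In general one can use a Gibbs sampler that alternates between $\theta$ and $S$. We have not analyzed its mixing time or tested it numerically.

## 7. APPENDIX

**Proof of Theorem 4.** Let $\theta\in\mathbb Z_n^d$ and $\mu=d/100$. Under $P_\theta$, an observation is blank with probability $1-\mu/N$. Otherwise it is $(i,\theta_i)$, with $i$ uniform on $[d]$. Put $h=\lceil b\mu/(16r)\rceil$. Let $A_\theta$ consist of the $\vartheta$ such that
$$\#\{i:\vartheta_i=\theta_i\}<\mu/4\qquad\text{or}\qquad\#\{i:\vartheta_i=\theta_i+1\}\ge h.$$
Throughout, $c$ is sufficiently small.

*Proof of 1.* Consider at least $N/2$ observations. Until $\mu/4$ distinct indices have appeared, each observation shows a new index with probability at least $0.99\mu/N$. By Chernoff's bound, at least $\mu/4$ indices appear except with probability $e^{-\mu/17}$.

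The posterior fixes the observed coordinates and leaves the others independent and uniform. On the preceding event, its mass on $A_\theta$ is therefore at most
$$\binom dhn^{-h}\le\Big(\frac{ed}{hn}\Big)^h\le n^{-h/2}\le\exp\Big(-\frac{bI}{3200\,r}\Big).$$
Here we used $ed/h\le1600\,e\,r/b\le\sqrt n$.

*Proof of 2.* Draw $\theta$ uniformly. Call the data with the values $\theta_i$ erased the *pattern*. Call an index a *singleton* if it appears exactly once. Let $\nu_j$ be the number of nonblank observations in subset $j$, and let $H=\{j:\nu_j\ge1\}$.

The adversary chooses $\min\{b,|H|\}$ members of $H$ uniformly at random, and adds 1 to the value of every singleton in them. Let $F$ be the set of altered indices, and put $\theta'=\theta+\mathbf 1_F$. Given the pattern and the adversary's choice, $\theta'$ is uniform. The reported data are a function of the pattern and $\theta'$. Hence, given the pattern, the adversary's choice is independent of $(\theta',\hat\theta)$, where $\hat\theta$ is the selected model.

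Let $U$ be the set of singletons with $\hat\theta_i=\theta_i'$. The number of correct coordinates of $\hat\theta$ is at most $|U|+\xi$, where $\xi$ is the sum of three counts:

- The indices appearing at least twice, whose number has mean at most $\mu^2/(2d)=\mu/200$.
- The unseen indices guessed correctly, whose number has mean at most $d/n\le\mu/200$.
- The indices in $F$. The $\nu_j$ are independent binomials, so $|F|$ has mean at most $bE[\nu_1\mid\nu_1\ge1]\le b(1+\mu/R)\le\mu/200$.

Thus $P(\xi\ge\mu/8)\le0.12$. If $P(|U|<\mu/8)\ge1/2$, then $\hat\theta\in A_\theta$ with probability at least $0.38$.

Suppose instead that $P(|U|\ge\mu/8)>1/2$. We have $|H|\le R$, $E|H|\le\mu$ and $E\sum_j\nu_j^2\le\mu+\mu^2/R\le2\mu d/r$. By Markov's inequality, with probability at least $0.39$,
$$|U|\ge\mu/8,\qquad|H|\le r,\qquad\sum_j\nu_j^2\le20\mu d/r.$$
Condition on a pattern, $\theta'$ and $\hat\theta$ satisfying these bounds. Each member of $H$ is chosen with the same probability $\alpha\ge b/r$, and the choices are nonpositively correlated. So $\zeta=|U\cap F|$ satisfies
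$$E\zeta=\alpha|U|\ge\frac{b\mu}{8r},\qquad\frac{\mathrm{Var}\,\zeta}{(E\zeta)^2}\le\frac{\sum_j\nu_j^2}{\alpha|U|^2}\le\frac{128000}{b}.$$
By the Paley–Zygmund inequality, $\zeta\ge E\zeta/2$ with probability bounded below by a universal constant. Since $\zeta$ is an integer, this implies $\zeta\ge h$. Every $i\in U\cap F$ has $\hat\theta_i=\theta_i+1$, so $\hat\theta\in A_\theta$.

In both cases the failure probability, averaged over $\theta$, is at least $c$. It is therefore at least $c$ for some $\theta$. ∎

**Proof of Theorem 5.** If a set $\mathcal T$ of models is determined by the clean subsets in $S$, then conditioning on those subsets gives
$$P\big(M\in\mathcal T,\ \pi^0_S(\mathcal T)<x\big)\le x.$$
Apply this to each single model with $x=\delta/(KW)$. Apply it also with $x=\delta/W$ to the set $\mathcal T_S$ of models that are stable at $S$ for the clean data. By a union bound, with probability at least $1-2\delta$, every $S\in\mathcal F_{3m}$ satisfies
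$$\pi^0_S(M)\ge\phi^{-m},\qquad\text{and}\qquad M\in\mathcal T_S\ \Rightarrow\ \pi_S^0(\mathcal T_S)\ge\delta/W.$$

On this event, fix any contamination. Among the sets $S\subseteq G$ with $|G\setminus S|\le2m$, all of which lie in $\mathcal F_{3m}$, choose $S_0$ to minimize $\phi^{|G\setminus S|}\pi^0_S(M)$. Comparison with $G$ gives $\phi^{|G\setminus S_0|-m}\le1$. Hence $|G\setminus S_0|\le m$ and $S_0\in\mathcal F_{2m}$.

For $|B'|\le m$, the set $S_0\setminus B'$ is also a competitor in the minimization. So $M\in\mathcal T_{S_0}$. Because $S_0\subseteq G$, stability at $S_0$ is unaffected by the contamination. The normalizing constant in (12) therefore lies between $\delta/W$ and $W$.

The term $S_0$ in (12) now gives Result 2. By the definition of stability, every term in (12) is at most $\phi^b\pi^0_{S\setminus B}(k)$, with $S\setminus B\in\mathcal F_{3m}$. Summing over $k\in A$ and over at most $W$ sets $S$ gives Result 1. ∎
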